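# Better One than Many: The Hardness of Replacing an Optimal Rule by an Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal rule boosting spends exponential worst-case time on each rule in order to keep an additive ensemble small. The obvious alternative is to fit cheap rules and use more of them. We show that this alternative can fail almost completely, however the rules and weights are chosen. Suppose that a single rule classifies a $1-\varepsilon$ fraction of $n$ binary data points correctly. Unless NP has randomized algorithms running in time $N^{(\log\log N)^{O(1)}}$, no polynomial-time learner can always find an ensemble of $n^{1-\varepsilon}$ rules with accuracy above $1/2+\varepsilon$. Analogous bounds hold for ROC AUC, $R^2$, and the logistic loss. The exponent is optimal, because linearly many rules can memorize the data. If rule length is bounded by a constant, the task is NP-hard under randomized reductions for ensembles of any size. Equivalently, noisy conjunctions are hard to learn weakly by polynomial threshold functions of any constant degree, which answers a question of Ghoshal and Saket. The main tool is a multi-scale Boolean noise that low-degree polynomials cannot cancel.

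## 1 Introduction

An additive rule ensemble is readable only as long as it is small. Boley, Teshuva, Le Bodic, and Webb [5] therefore replace the greedy base learner of rule boosting by exact branch-and-bound search. In their experiments this gives better small ensembles, with an advantage that shrinks as rules are added. Their noisy parity example shows that greedy search can fall far behind, but it concerns one particular heuristic. A better heuristic, re-fitted weights, or rule selection from a large forest might still match exact search at a moderate cost in ensemble size. Whether such a substitute exists is the basic question behind optimal rule boosting.

This paper rules out a substitute under standard complexity assumptions. Already on data that *one* optimal rule describes almost perfectly, (i) *no efficient learner can guarantee non-trivial accuracy with rules of bounded length*, however many it uses, and (ii) *no efficient learner can do so with rules of arbitrary length*, unless it uses nearly as many rules as there are data points. Both statements concern the fit to the training data. They allow arbitrary real weights and thus cover boosted trees, random forests, and rule lists.

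### 1.1 Related Work

Research on *rule boosting* has improved the trade-off between size and accuracy through exact search [5] and through objectives that anticipate weight correction [22]. Minimizing the size of a consistent vote of rules or trees is NP-hard [18], and DNF formulas are hard to learn by polynomially larger DNF formulas [1]. Hirahara [14] proved hardness of learning by arbitrary programs, with a sub-polynomial gap in size.

The closest results concern the *weak learning of noisy conjunctions*. Here one conjunction has accuracy $1-\varepsilon$, and the task is to reach $1/2+\varepsilon$. This is NP-hard when the output must be a conjunction [10], a CNF of constant width [15], or a halfspace [11]. The halfspace result covers ensembles of rules with one condition. Ghoshal and Saket [12] extended it to functions of constantly many halfspaces. They posed the extension to polynomial threshold functions, and to functions of them, as an open problem. Hardness against polynomial thresholds was known when the hidden concept is a general halfspace over the reals [4].

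*Representation-independent* hardness is known for DNF formulas, juntas, and decision trees under average-case assumptions [7, 21]. In those instances the accurate model consists of many rules. There are barriers to deriving representation-independent results from worst-case assumptions on NP [2].

Several ingredients below have precedents. The first reduction is in the spirit of that from label cover to red-blue set cover [6]. Ghoshal and Saket [12] replicate coordinates and hide a single active copy behind dense noise. Polynomial Littlewood–Offord bounds are applied at several scales in lower bounds for the probabilistic degree of OR [13, 17]. Turning degree lower bounds into lower bounds on the number of terms goes back to Krause and Pudlák [16].

### 1.2 Contributions

Fix $\varepsilon>0$ and consider binary datasets on which one rule has accuracy $1-\varepsilon$.

1. For every constant $D$, it is NP-hard under randomized reductions to exceed accuracy $1/2+\varepsilon$ with rules of length at most $D$ (Thm. 3.5). This extends to arbitrary functions of constantly many such classifiers, which resolves the problem from [12].
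2. As the main result, exceeding $1/2+\varepsilon$ is also hard for ensembles of $n^{1-\varepsilon}$ rules of any length (Thm. 3.6). This reduction takes time $N^{(\log\log N)^{O(1)}}$.
3. The same instances are hard for the losses and scores used in [5], while the first round of optimal rule boosting fits them almost perfectly (Sec. 4).

## 2 Rule Ensembles on Paired Data

### 2.1 Additive Rule Ensembles

We consider features $x\in\{0,1\}^d$ and labels $y\in\{0,1\}$. A **query** $q:\{0,1\}^d\to\{0,1\}$ is a conjunction of conditions $x_j=0$ and $x_j=1$. Its **length** is the number of conditions. An **ensemble** of $k$ **rules** is a function $f=\sum_{i=1}^k w_iq_i$ with real weights. Ensembles of rules of length at most $D$ are exactly the multilinear polynomials of degree at most $D$.

A sum of decision trees is an ensemble with one rule per leaf. Rule lists, DNFs, and CNFs are classifiers $\mathbf 1(f>c)$ with one rule per entry, term, or clause.

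For the squared loss, the second-order objective of [5] is exact. Hence the first round of **optimal rule boosting** with regularization parameter $\lambda$ minimizes

$$\frac1n\sum_{i=1}^n\bigl(y_i-wq(x_i)\bigr)^2+\frac{\lambda}{2n}w^2 \tag{2.1}$$

over all rules $wq$.

### 2.2 Paired Data

A **paired dataset** consists of $n/2$ pairs $(x^+,x^-)$, where $x^+$ has label $1$ and $x^-$ has label $0$. A query **resolves** a pair if $q(x^+)=1$ and $q(x^-)=0$. A function $f$ **splits** a pair at $c\in\mathbb R$ if exactly one of $f(x^+)$ and $f(x^-)$ exceeds $c$.

A class $\mathcal F$ is **$\varepsilon$-blind** on a distribution of pairs if, for every $f\in\mathcal F$ and every $c$, a random pair is split with probability at most $\varepsilon$. For a dataset, this refers to the uniform distribution on its pairs. By the following lemma it suffices to construct distributions.

**Lemma 2.1.** *Fix $\varepsilon\in(0,1/2)$. Let $n\ge d^{2/\varepsilon}$ be even, and let $\mathcal F$ consist of ensembles of at most $n^{1-\varepsilon}$ rules. Draw $n/2$ independent pairs from a distribution. Each of the following holds with probability $1-o(1)$ as $n\to\infty$.*

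*(a) If $\mathcal F$ is $\varepsilon/2$-blind on the distribution, it is $\varepsilon$-blind on the sample.*

*(b) A fixed query that resolves a pair with probability at least $1-\varepsilon/2$ resolves at least a $1-\varepsilon$ fraction of the sample.*

*Proof.* Let $k=\lfloor n^{1-\varepsilon}\rfloor$. There are at most $4^{dk}$ choices of $k$ queries. For each choice, the classifiers $\mathbf 1(f>c)$ have VC dimension at most $k+1$. The splitting events therefore induce at most $4^{dk}(n+1)^{k+1}=e^{o(n)}$ patterns on $n/2$ pairs. The Vapnik–Chervonenkis inequality [8] bounds the probability of a deviation above $\varepsilon/2$ by $8e^{o(n)}e^{-n\varepsilon^2/256}$. This proves (a), and (b) follows from Hoeffding's inequality. ∎

## 3 Hiding an Optimal Rule

We reduce from the satisfiability of a 3-CNF formula $\varphi$ of sufficiently large size $N$. In each pair, $x^+$ consists of background noise, and $x^-$ consists of the same noise plus a signal. A satisfying assignment yields a set of features that the signal always touches and the noise almost never does. The query that requires these features to be zero resolves the pair.

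The work lies in hiding the signal when $\varphi$ is unsatisfiable. We first ensure that, under any weighting of feature combinations, the background contains a combination as heavy as any in the signal (Secs. 3.1 and 3.2). We then prevent polynomials from canceling the background (Sec. 3.3). Finally, a second encoding makes long rules behave like short ones (Sec. 3.4).

Throughout, $[D]=\{1,\dots,D\}$, and a maximum over the empty set is $0$. We ignore the negligible error of simulating rational probabilities by fair coins.

### 3.1 Signal and Background

A **$\theta$-masking system** for $\varphi$ is a finite non-empty set $U$ of **items** with two independent random subsets, the **signal** $F$ and the **background** $B$, such that:

- **(M1)** If $\varphi$ is satisfiable, some $R\subseteq U$ always meets $F$ and meets $B$ with probability at most $\theta$.
- **(M2)** If $\varphi$ is unsatisfiable, every $T\subseteq U$ satisfies $\Pr(F\cap T\ne\emptyset)\le\theta$ or $\Pr(B\cap T=\emptyset)\le\theta$.
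- **(M3)** Every item lies in $F$ with probability at most $\theta$.

We use two PCP theorems. Each maps $\varphi$ in polynomial time to a list of constraints, with at most $t$ variables per constraint and values in an alphabet $\Sigma$. If $\varphi$ is satisfiable, some assignment satisfies all constraints. Otherwise, none satisfies more than a fraction $\sigma$. The parameters are:

- $t=2$, any constant $\sigma>0$, and constant $|\Sigma|$ [3, 20];
- $t=(\log\log N)^{O(1)}$, $\sigma=N^{-\Omega(1)}$, and $|\Sigma|\le N$ [9, Thm. 1.4].

**Lemma 3.1.** *A $\theta$-masking system for $\varphi$ can be constructed and sampled*

*(a) in time polynomial in $N$, for every constant $\theta>0$;*

*(b) in time $\theta^{-(\log\log(1/\theta))^{c_0}}$, for every $\theta\le1/N$, where $c_0$ is an absolute constant.*

*The same bounds apply to $|U|$.*

*Proof.* Suppose that we have a constraint system with $\sigma\le\theta^{6t}$ and $\theta\le1/(2t)$. By repeating the list, assume that it has at least $1/\theta$ constraints.

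The items are the pairs $(e,\alpha)$ of a constraint $e$ and a satisfying assignment $\alpha$ of its variables. If there are none, add a dummy item. The signal consists of all items of a uniformly random constraint, which gives (M3).

Let $t\pi_v$ be the fraction of constraints containing variable $v$, so that $\sum_v\pi_v\le1$. Mark each variable-value pair $(v,a)$ independently with probability $\theta\pi_v$. The background consists of all items whose assignment uses a marked pair.

For (M1), let $R$ contain the restrictions of one satisfying assignment to all constraints. It meets every signal. It uses one value per variable, so it meets $B$ with probability at most $\theta\sum_v\pi_v\le\theta$.

For (M2), suppose that $\Pr(B\cap T=\emptyset)>\theta$. Let $L_v$ be the set of values that items of $T$ give to $v$. Then

$$\exp\Bigl(-\theta\sum_v\pi_v|L_v|\Bigr)>\theta,\qquad\text{hence}\qquad\sum_v\pi_v|L_v|\le\theta^{-2}.$$

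Thus $\sum_{v\in e}|L_v|$ has mean at most $t\theta^{-2}$ over the constraints $e$. It exceeds $\theta^{-4}$ for at most a fraction $t\theta^2\le\theta/2$ of them.

Now give each variable an independent uniform value from $L_v$, or any value if $L_v$ is empty. Every remaining constraint with an item in $T$ is satisfied with probability at least $\theta^{4t}$. Such constraints therefore form a fraction of at most $\sigma\theta^{-4t}\le\theta/2$. Together, $\Pr(F\cap T\neq\emptyset)\le\theta$.

For (a), assume $\theta\le1/4$ and use the first PCP theorem. For (b), pad $\varphi$ to size $M=\lceil\theta^{-(\log\log(1/\theta))^{c}}\rceil$ and use the second. For large $N$ we have $\log\log M\le2\log\log(1/\theta)$, so a sufficiently large constant $c$ ensures $\sigma\le\theta^{6t}$ and $\theta\le1/(2t)$. Listing the items takes time $M^{O(t)}$. ∎

### 3.2 Dominating Interactions

Property (M2) compares signal and background through single items. A polynomial of degree $D$ can react to $D$ items together, so we need a comparison for sets.

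Take independent copies $F_1,\dots,F_D$ of the signal and $B_1,\dots,B_D$ of the background. Call the elements of $U^D$ **blocks**, and define the independent sets of blocks

$$\tilde F=F_1\times\dots\times F_D,\qquad \tilde B=\{u\in U^D: u_j\in B_j\text{ for some }j\}.$$

An **interaction** is a non-empty set of at most $D$ blocks.

**Lemma 3.2.** *If $\varphi$ is satisfiable, $R^D$ always meets $\tilde F$ and meets $\tilde B$ with probability at most $D\theta$. If $\varphi$ is unsatisfiable, every non-negative function $W$ on interactions satisfies*

$$\Pr\Bigl(\max_{S\subseteq\tilde F}W(S)>\max_{S\subseteq\tilde B}W(S)\Bigr)\le2D\theta .$$

*Proof.* The first claim follows from (M1). For the second, we start by showing that every $\omega:U\to[0,\infty)$ satisfies

$$\Pr\bigl(\max\nolimits_F\omega>\max\nolimits_B\omega\bigr)\le2\theta. \tag{3.1}$$

This is clear if $\Pr(F\ne\emptyset)\le\theta$. Otherwise, sort the items by decreasing weight. Let $T$ be the shortest prefix that meets $F$ with probability above $\theta$, and let $u$ be its last item. By (M2), $B$ meets $T$ except with probability $\theta$. By minimality, $F$ misses $T\setminus\{u\}$ except with probability $\theta$. When both events occur, $\max_F\omega\le\omega(u)\le\max_B\omega$. This proves (3.1).

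For $v\in U^D$, let $W'(v)$ be the maximum of $W(S)$ over those interactions $S$ in which every block agrees with $v$ in at least one coordinate. Any interaction $S\subseteq\tilde F$ can be listed, with repetitions, as $u^1,\dots,u^D$. Its diagonal $(u^1_1,\dots,u^D_D)$ lies in $\tilde F$. Hence

$$\max_{S\subseteq\tilde F}W(S)\le\max_{F_1\times\dots\times F_D}W' .$$

On the right, replace $F_j$ by $B_j$ for one $j$ at a time. Given the other factors, maximizing over their coordinates defines a weight function on $U$ that is independent of $(F_j,B_j)$. By (3.1), each replacement lowers the maximum with probability at most $2\theta$.

Finally, a block that agrees with some $v\in B_1\times\dots\times B_D$ in a coordinate belongs to $\tilde B$. Therefore $\max_{B_1\times\dots\times B_D}W'\le\max_{S\subseteq\tilde B}W(S)$. ∎

### 3.3 Hiding from Short Rules

A heavy background interaction does not yet force a polynomial to take a large value, because terms of different degrees can cancel. We prevent this by giving each block many features and activating them at a random scale.

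Let $m=|U|^D$ and $0<\varepsilon<1/2$, and set

$$\beta=\frac{\varepsilon}{10\,(4m)^D},\qquad\gamma=2^{-D}\beta,\qquad L=\Bigl\lceil\frac{10D^2}{\varepsilon}\Bigr\rceil,\qquad\eta=\frac DL+D\gamma .$$

Note that $\gamma\le1/(2D)$. Let $\Gamma\le\gamma^{-O(D^3)}$ be the integer from Lemma A.1 in the appendix, and let

$$Q=\bigl\lceil 10\,m^2(D\Gamma^L+1)^2/\varepsilon\bigr\rceil .$$

The features are the variables $x_{u,a}$ with a block $u$ and a **copy index** $a\in[Q]$. We work with finite multisets of **points** $(u,a)$ and identify them with their count vectors. Multilinear polynomials are evaluated on these integer vectors. For a polynomial $g$, we write $g_j$ for its homogeneous part of degree $j$.

The **successor** $\nu'$ of a distribution $\nu$ on multisets is sampled as follows.

1. Draw $Y_1,\dots,Y_\Gamma$ independently from $\nu$.
2. Give every point an independent uniform color in $\{0,1\}^D$.
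3. For each $i$ and each color, keep or delete that whole color class of $Y_i$ by an independent fair coin.
4. Return the sum of the classes that are kept.

Lemma A.1 states that, for $1\le j\le D$, $\tau>0$, and every multilinear $g$ of degree at most $j$,

$$\Pr_{\nu}(|g_j|\ge\tau)\ge\gamma\quad\Longrightarrow\quad\Pr_{\nu'}(|g|\le\tau/\gamma)\le\gamma. \tag{3.2}$$

For a set $C$ of blocks, let $\nu_0$ place a point in each $u\in C$ independently with probability $1/2$, with an independent uniform copy index. Let $\nu_{s+1}=\nu_s'$. The **noise on $C$** is a sample from $\nu_s$, where the level $s$ is uniform in $[L]$.

An interaction $S$ has $Q^{|S|}$ monomials of the form $\prod_{u\in S}x_{u,a_u}$. Define $\operatorname{size}_S(g)$ as the largest $w\ge0$ such that at least a fraction $\beta$ of them have a coefficient of absolute value at least $w$ in $g$. A uniformly random one of these coefficients then exceeds $\operatorname{size}_S(g)$ in absolute value with probability less than $\beta$.

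**Lemma 3.3.** *Let $g$ be multilinear of degree at most $D$, and let $X$ be the noise on $C$. For every interaction $S\subseteq C$,*

$$\Pr\bigl(|g(X)|<\operatorname{size}_S(g)/(2\beta)\bigr)\le\eta. \tag{3.3}$$

*Moreover,*

$$\Pr\bigl(|g(X)|<|g(0)|/2\bigr)\le\eta. \tag{3.4}$$

*Proof.* Fix $\tau>0$. Call a degree $j\in[D]$ *active* at level $s$ if $\Pr_{\nu_s}(|g_j|\ge\tau)\ge\gamma$. Applying (3.2) to $g_j$ itself shows that an active degree stays active at the next level. The set of active degrees thus changes at most $D$ times. Except with probability $D/L$, the chosen level $s$ has the same active degrees as level $s-1$. Fix such an $s$.

Suppose that some degree is active, and let $j$ be the largest one. By (3.2) with $\nu=\nu_{s-1}$, we have $|g_0+\dots+g_j|>\tau/\gamma$ except with probability $\gamma$. Each higher part is inactive at level $s$, so its absolute value is below $\tau$ except with probability $\gamma$. Hence, except with probability $D\gamma$,

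$$|g(X)|\ge\tau/\gamma-D\tau\ge\tau/(2\gamma). \tag{3.5}$$

If no degree is active, then $|g(X)|\ge|g(0)|-D\tau$ except with probability $D\gamma$.

For (3.4), assume $g(0)\neq0$ and take $\tau=\gamma|g(0)|$. Both cases give $|g(X)|\ge|g(0)|/2$.

For (3.3), assume $w=\operatorname{size}_S(g)>0$ and take $\tau=2^{-D}w$, so that $\tau/(2\gamma)=w/(2\beta)$. By (3.5), it suffices to show that $j=|S|$ is active at level $0$.

Generate $\nu_0$ by drawing a copy index and an inclusion bit for every block of $C$. With probability at least $\beta$, the indices in $S$ select a coefficient of absolute value at least $w$. Fix all indices and the inclusion bits outside $S$. Up to sign, this coefficient is the alternating sum of $g_j$ over the $2^j$ settings of the remaining bits. Some setting therefore gives $|g_j|\ge2^{-j}w\ge\tau$. It follows that $\Pr_{\nu_0}(|g_j|\ge\tau)\ge2^{-D}\beta=\gamma$. ∎

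We can now build the pairs. A monomial may involve both signal and noise, but then it contains at most $D-1$ noise points. We therefore use $D$ independent layers of noise, so that every such monomial misses a layer.

**Proposition 3.4.** *Given a $\theta$-masking system with $\theta\le\varepsilon/(10D^2)$, there is a distribution of binary pairs with the following properties.*

*(a) If $\varphi$ is satisfiable, a query using only conditions $x_j=0$ resolves a pair with probability at least $1-\varepsilon$.*

*(b) If $\varphi$ is unsatisfiable, the polynomials of degree at most $D$ are $\varepsilon$-blind.*

*The dimension, and the time to compute a pair from $O(D^2)$ samples of the system, are $(2|U|/\varepsilon)^{O(D^7/\varepsilon)}$.*

*Proof.* Draw $\tilde F$ and independent copies $\tilde B^1,\dots,\tilde B^D$ of $\tilde B$. Let $X_i$ be the noise on $\tilde B^i$, with all random choices, including the levels, independent across $i$. Let $A$ have one point in each block of $\tilde F$, with independent uniform copy indices. Write $X_J=\sum_{i\in J}X_i$ and $X=X_{[D]}$. The pair is

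$$x^+=\min(X,1),\qquad x^-=\min(X+A,1),$$

with coordinate-wise minima. The dimension is $mQ$, and the stated bounds follow from the choice of parameters.

For (a), require $x_{u,a}=0$ for all $u\in R^D$ and $a\in[Q]$. By Lemma 3.2, this query always rejects $x^-$, and it accepts $x^+$ except with probability $D^2\theta$.

For (b), fix a multilinear polynomial $p$ of degree at most $D$. After subtracting a constant, we may take the threshold to be $0$. At most $m(D\Gamma^L+1)$ points are ever generated, each with an independent copy index. Except with probability $\varepsilon/10$ they are distinct, and then the minima have no effect. It thus suffices to show that, with high probability, the difference

$$\Delta(y)=p(y+A)-p(y)$$

satisfies $\Delta(X)=0$ or $|\Delta(X)|<|p(X)|$. Define the multilinear polynomials $p^J(y)=p(X_J+y)$ and the quantities

$$w=\max_{J\subsetneq[D]}\ \max_{S\subseteq\tilde F}\operatorname{size}_S(p^J),\qquad M=\max_{J\subseteq[D]}|p(X_J)| .$$

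*Step 1: $|\Delta(X)|\le(2m)^Dw$.* The polynomial $\Delta$ has degree at most $D-1$, so its $D$-th finite difference vanishes:

$$\sum_{J\subseteq[D]}(-1)^{|J|}\Delta(X_J)=0 .$$

Hence $|\Delta(X)|\le\sum_{J\subsetneq[D]}|p^J(A)-p^J(0)|$. Each difference $p^J(A)-p^J(0)$ is a sum of coefficients of $p^J$, one for each of the at most $m^D$ interactions $S\subseteq\tilde F$. Given $\tilde F$ and all layers, the coefficient for $S$ belongs to a uniformly random monomial of $S$. A union bound proves the claim except with probability $(2m)^D\beta$.

*Step 2: $M\ge w/(2\beta)$.* For $i\in[D]$, let

$$W_i(S)=\max_{J\not\ni i}\operatorname{size}_S(p^J),\qquad w_i=\max_{S\subseteq\tilde B^i}W_i(S).$$

The function $W_i$ depends only on the layers other than $i$, so it is independent of $(\tilde F,\tilde B^i)$. By Lemma 3.2, $\max_{S\subseteq\tilde F}W_i(S)\le w_i$ except with probability $2D\theta$. Every $J\subsetneq[D]$ omits some $i$. Thus $w\le\max_iw_i$ except with probability $2D^2\theta$.

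Now condition on $\tilde B^i$ and the other layers. If $w_i>0$, this fixes some $J\not\ni i$ and $S\subseteq\tilde B^i$ with $\operatorname{size}_S(p^J)=w_i$. By (3.3), $M\ge|p^J(X_i)|\ge w_i/(2\beta)$ except with probability $\eta$. The claim follows except with total probability $2D^2\theta+D\eta$.

*Step 3: $|p(X)|\ge2^{-D}M$.* Let $M_i=\max_{J\supseteq[i]}|p(X_J)|$, so that $M_0=M$ and $M_D=|p(X)|$. Among the sets that contain $[i-1]$ but not $i$, choose $J$ maximizing $|p(X_J)|$. This choice does not depend on layer $i$. Conditioning on $\tilde B^i$ and the other layers, (3.4) gives

$$M_i\ge|p^J(X_i)|\ge|p(X_J)|/2$$

except with probability $\eta$. Since $M_{i-1}=\max\{M_i,|p(X_J)|\}$, we then have $M_i\ge M_{i-1}/2$. The claim follows except with probability $D\eta$.

The total failure probability is at most

$$\varepsilon/10+(2m)^D\beta+2D^2\theta+2D\eta<\varepsilon .$$

Outside these events, either $w=0$ and $\Delta(X)=0$, or

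$$|p(X)|\ge\frac{w}{2^{D+1}\beta}>(2m)^Dw\ge|\Delta(X)| .$$

In both cases the pair is not split. ∎

**Theorem 3.5.** *Fix $D\ge1$ and $\varepsilon\in(0,1/2)$. A randomized polynomial-time algorithm maps $\varphi$ to a paired dataset such that, with probability $1-o(1)$:*

*(a) if $\varphi$ is satisfiable, one query resolves at least a $1-\varepsilon$ fraction of the pairs;*

*(b) if $\varphi$ is unsatisfiable, the class of all ensembles of rules of length at most $D$ is $\varepsilon$-blind.*

*Proof.* Combine Lemma 3.1(a) with Proposition 3.4 for error $\varepsilon/2$. The dimension $d$ is polynomial in $N$, and there are at most $(2d+1)^D$ queries of length at most $D$. Apply Lemma 2.1 with a polynomially large even $n\ge\max\{N,d^{2/\varepsilon}\}$ such that $n^{1-\varepsilon}\ge(2d+1)^D$. ∎

### 3.4 Hiding from Long Rules

The pairs above need not be hard for long rules, since one long query can inspect all copies of a block. We therefore encode every feature once more, with its own signal and background. A satisfying assignment still reads the encoded feature. Without one, a fixed query rarely depends on it.

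**Theorem 3.6.** *Fix $\varepsilon\in(0,1/2)$. A randomized algorithm running in time $N^{(\log\log N)^{O(1)}}$ maps $\varphi$ to a paired dataset with $n\ge N$ points and $d\le n^{\varepsilon}$ features such that, with probability $1-o(1)$:*

*(a) if $\varphi$ is satisfiable, one query resolves at least a $1-\varepsilon$ fraction of the pairs;*

*(b) if $\varphi$ is unsatisfiable, the class of all ensembles of at most $n^{1-\varepsilon}$ rules is $\varepsilon$-blind.*

*Proof.* Let $\ell=\log\log N$ and $D=\lceil\ell^{c_0+1}\rceil$. Apply Lemma 3.1(b) with parameter $1/N$, and then Proposition 3.4 with error $\varepsilon/4$. This gives pairs $(z^+,z^-)$ of dimension $d_1\le N^{\ell^{O(1)}}$. By adding zero features, assume $d_1\ge N$.

Apply Lemma 3.1(b) again with $\theta=d_1^{-3}$, and let $U$ be the items of this second system. For each $j\in[d_1]$, independently draw a signal $F_j$ and a background $B_j$. Encode $z\in\{0,1\}^{d_1}$ as the vector $E(z)\in\{0,1\}^{[d_1]\times U}$ whose $j$-th segment is

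$$E(z)_j=\begin{cases}\mathbf 1_{B_j}&\text{if }z_j=0,\\ \mathbf 1_{B_j\cup F_j}&\text{if }z_j=1.\end{cases}$$

The new pair is $(E(z^+),E(z^-))$. Both members use the same encoding, which is drawn afresh for each pair.

For large $N$ we have $\log\log(1/\theta)\le2\ell$, so the dimension satisfies

$$d=d_1|U|\le d_1^{\,4(2\ell)^{c_0}} .$$

Let $n$ be the least even integer with $n\ge d^{2/\varepsilon}$. Then $n\le d_1^{O(\ell^{c_0})}=d_1^{o(D)}$, and drawing $n/2$ pairs takes the claimed time.

Suppose that $\varphi$ is satisfiable. Let the query from Proposition 3.4 require $z_j=0$ for all $j\in I$, and let $R$ be as in (M1) for the second system. Consider the query that requires all features in $I\times R$ to be zero. It takes the same value on $E(z)$ as the original query on $z$, unless some $B_j$ meets $R$. It thus fails to resolve a pair with probability at most $\varepsilon/4+d_1\theta\le\varepsilon/2$.

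Suppose that $\varphi$ is unsatisfiable. A fixed query $q$ is a product of queries $q^{(j)}$ on the segments. Let $q^{(j)}$ require the items in $T_0$ to be $0$ and those in $T_1$ to be $1$. Its value can depend on $z_j$ in two ways.

- It accepts $\mathbf 1_{B_j}$ and rejects $\mathbf 1_{B_j\cup F_j}$. Then $T_0$ misses $B_j$ and meets $F_j$. By independence and (M2), this has probability at most $\theta$.
- It rejects $\mathbf 1_{B_j}$ and accepts $\mathbf 1_{B_j\cup F_j}$. Then $\emptyset\ne T_1\setminus B_j\subseteq F_j$. Given $B_j$, this has probability at most $\theta$ by (M3).

The segments are independent. Hence $q\circ E$ depends on more than $D$ coordinates with probability at most $(2\theta d_1)^{D+1}\le d_1^{-D}$.

For a fixed ensemble $f$ of at most $n$ rules, $f\circ E$ is therefore a polynomial of degree at most $D$, except with probability $nd_1^{-D}=o(1)$. The encoding is independent of $(z^+,z^-)$. Conditioning on it, Proposition 3.4 shows that $f$ splits a pair at any given threshold with probability at most $\varepsilon/4+o(1)\le\varepsilon/2$.

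In both cases Lemma 2.1 completes the proof. ∎

## 4 Consequences

**Performance measures.** Blindness bounds all the measures by which rule ensembles are fitted and compared in [5].

**Proposition 4.1.** *Let $\mathcal F$ be $\varepsilon$-blind on a paired dataset.*

*(a) Every Boolean function of $r$ classifiers $\mathbf 1(f_i>c_i)$ with $f_i\in\mathcal F$ has accuracy at most $1/2+r\varepsilon/2$.*

*(b) Every $f\in\mathcal F$ has ROC AUC at most $1/2+\varepsilon$.*

*(c) Let $l$ be the squared loss, or a non-negative loss with $l(1,\cdot)$ non-increasing, such as the logistic loss. Every $f\in\mathcal F$ has empirical risk at least $(1-\varepsilon)L_0$, where $L_0$ is the infimum of the risk over constant predictions. In particular, $R^2\le\varepsilon$.*

*Proof.* If none of the $r$ classifiers splits a pair, exactly one of its points is classified correctly. This gives (a).

By blindness, the distribution functions of $f$ on the positive and on the negative points differ by at most $\varepsilon$. Replacing the first by the second changes the AUC by at most $\varepsilon$ and makes it $1/2$. This gives (b).

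For (c), let $h=n/2$ and $u=\lfloor\varepsilon h\rfloor$. Sort the scores of the positive points as $a_1\le\dots\le a_h$ and those of the negative points as $b_1\le\dots\le b_h$. For $i\le h-u$, at most $h-i-u$ negative points score above $b_{i+u}$. Thus at most $h-i$ positive points do, and $a_i\le b_{i+u}$. If $l(1,\cdot)$ is non-increasing, then

$$l(1,a_i)+l(0,b_{i+u})\ge l(1,b_{i+u})+l(0,b_{i+u})\ge2L_0 .$$

Summing over $i$ proves the bound. For the squared loss, replace $l(1,z)$ by the smaller, non-increasing function $\max(1-z,0)^2$. This leaves $L_0=1/4$ unchanged. ∎

Together with Theorem 3.5, part (a) answers the question of [12]. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, noisy conjunctions cannot be weakly learned in polynomial time by functions of constantly many polynomial thresholds of constant degree.

**Optimal versus efficient learners.** For unrestricted rules we obtain the following separation.

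**Corollary 4.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{(\log\log N)^{O(1)}})$, and fix $\varepsilon\in(0,1/2)$. For every randomized polynomial-time learner there are infinitely many datasets on which both of the following hold.*

*(a) One round of optimal rule boosting with the squared loss and any $0\le\lambda\le\varepsilon n/4$ attains $R^2\ge1-\varepsilon$.*

*(b) With probability at least $1/2$, the learner fails to return an ensemble of at most $n^{1-\varepsilon}$ rules that has $R^2>\varepsilon$, accuracy above $1/2+\varepsilon$, or ROC AUC above $1/2+\varepsilon$.*

*Proof.* Apply Theorem 3.6 with $\varepsilon/10$. If $\varphi$ is satisfiable, the resolving query with weight $1$ bounds (2.1) by $\varepsilon/10+\varepsilon/8<\varepsilon/4$. The labels have variance $1/4$, so (a) holds.

Suppose that the learner succeeds with probability above $1/2$ on all but finitely many datasets satisfying (a). It then succeeds with probability at least $1/2-o(1)$ for satisfiable $\varphi$. By Proposition 4.1, it succeeds with probability $o(1)$ for unsatisfiable $\varphi$. Success can be checked on the data, so constantly many repetitions decide satisfiability within the excluded time bound. ∎

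Under the same assumption, there is no polynomial-time weak agnostic PAC learner for conjunctions that outputs an explicit rule or tree ensemble. Such a learner returns at most $d^a$ rules for some constant $a$. Since $d\le n^\varepsilon$ in Theorem 3.6, this is below $n^{1-\varepsilon}$ for small $\varepsilon$, and we can run the learner on the empirical distribution.

**Tightness.** The size bound $n^{1-\varepsilon}$ cannot be made linear. Suppose that one rule has accuracy $1-\varepsilon$ on balanced data. A lookup table then gains at least $1/2-\varepsilon$ over the constant prediction $0$. This gain is a sum of non-negative contributions from at most $n$ distinct rows. Giving the best $k$ rows one rule each reaches accuracy at least $1/2+(1/2-\varepsilon)k/n$ in polynomial time. Up to a factor $n^\varepsilon$ in size, memorization is thus the best way to a constant advantage that an efficient learner can guarantee.

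## 5 Conclusions

In the worst case, the cost of exact rule search cannot be traded for a larger ensemble. A single optimal rule can explain nearly all of a dataset on which an efficient learner gains almost nothing until it has nearly enough rules to memorize the points. This supports the use of exact base learners in [5] against all polynomial-time alternatives, including those that abandon stagewise fitting.

The result has two limitations. First, the reductions are randomized, and the one for unrestricted rule length is slightly super-polynomial. The overhead comes from Lemma 3.1(b). Masking systems constructible in time $\theta^{-O(1)}$, which the sliding scale conjecture (see [9]) would provide, allow a constant $D$ in Theorem 3.6 and hence a polynomial-time reduction. Second, the hidden rule is long. Its length must grow, since rules of constant length can be enumerated in polynomial time. Whether the same separation holds for a hidden rule of logarithmic length remains open.

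## A Technical Results

We use two facts about a multilinear polynomial $h$ in independent uniform signs.

**(F1)** If $h$ has degree at most $b$, then $\Pr(|h|\ge|\mathbb Eh|/2)\ge9^{-b}/2$. This follows from Bonami's inequality $\mathbb Eh^4\le9^b(\mathbb Eh^2)^2$ [19] and the Paley–Zygmund inequality for $h^2$.

**(F2)** Suppose that $h$ has degree $j$ and contains $r\ge2$ pairwise disjoint monomials of degree $j$ with coefficients of absolute value at least $\tau'>0$. Then $h$ lies in any given interval of length $\tau'$ with probability at most

$$C_0\,j^{4/3}\,r^{-1/(4j+1)}\sqrt{\log r},$$

where $C_0$ is an absolute constant. This is the polynomial Littlewood–Offord theorem of Meka, Nguyen, and Vu [17].

**Lemma A.1.** *For $D\ge1$ and $0<\gamma\le1/2$ there is an efficiently computable integer $\Gamma\le\gamma^{-O(D^3)}$ with the following property. Let $\nu$ be a distribution on finite multisets of points, and let $\nu'$ be its successor as defined in Sec. 3.3. Let $1\le j\le D$ and $\tau>0$, and let $g$ be multilinear of degree at most $j$. If $\Pr_\nu(|g_j|\ge\tau)\ge\gamma$, then $\Pr_{\nu'}(|g|\le\tau/\gamma)\le\gamma$.*

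*Proof.* Let $Y_{i,c}$ be the class of color $c$ in $Y_i$. A sample of $\nu'$ is

$$X=\sum_{i,c}\frac{1+\xi_{i,c}}2\,Y_{i,c}$$

with independent uniform signs $\xi_{i,c}$. Given the classes, $g(X)$ is a polynomial of degree at most $j$ in these signs. Making it multilinear through $\xi_{i,c}^2=1$ does not change the coefficients of its square-free monomials of degree $j$.

Treat repeated points as distinct objects. For a set $H$ of $j$ points, let $w(H)$ be the coefficient in $g$ of the product of their variables, with $w(H)=0$ if a variable repeats. Then $g_j(Y_i)$ is the sum of $w(H)$ over all $j$-element sets $H$ in $Y_i$.

Fix distinct colors $c_1,\dots,c_j$. Let $h_i$ be the same sum, restricted to the sets whose points receive exactly these colors. The coefficient of $\xi_{i,c_1}\cdots\xi_{i,c_j}$ in $g(X)$ is $2^{-j}h_i$.

Given $Y_i$, the quantity $h_i$ is a polynomial of degree at most $D^2$ in the color bits, with mean $j!\,2^{-Dj}g_j(Y_i)$. Call $i$ *good* if

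$$|2^{-j}h_i|\ge\tau':=2^{-D^2-D-1}\tau .$$

By the hypothesis and (F1), the indices are good independently, each with probability at least $\rho=\gamma\,9^{-D^2}/2$.

Set $r=\lceil\gamma^{-aD^3}\rceil$ for an absolute constant $a$, and set $\Gamma=\lceil8r/(\rho\gamma)\rceil$. By Chebyshev's inequality, there are at least $r$ good indices except with probability $4/(\rho\Gamma)\le\gamma/2$.

Condition on classes with at least $r$ good indices. Their monomials are pairwise disjoint. The interval $[-\tau/\gamma,\tau/\gamma]$ is covered by at most $2^{D^2+D+3}/\gamma$ intervals of length $\tau'$. By (F2), the conditional probability of $|g(X)|\le\tau/\gamma$ is at most

$$\frac{2^{D^2+D+3}}{\gamma}\cdot C_0D^{4/3}\,r^{-1/(4D+1)}\sqrt{\log r}.$$

Since $r^{1/(4D+1)}\ge\gamma^{-aD^2/5}$ and $\gamma\le1/2$, this is at most $\gamma/2$ when $a$ is sufficiently large. Adding the two failure probabilities proves the lemma. ∎
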